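# The Sharp Graph Constant in Guaranteed Cost Leader-follower Tracking for Interconnected Parameter Varying Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies leader-follower tracking for parameter varying agents with norm-bounded physical coupling, which may also act on the leader. Suppose that the Riccati inequalities of Cheng and Ugrinovskii certify a cost bound when every follower observes the leader. We determine the factor by which this bound must grow, in the worst case over agents and couplings, when only relative states along a given leader-rooted directed graph are available. The factor is exactly the vertex isoperimetric ratio $\kappa=\max_S|S|/|\partial S|$, whereas the constant of Cheng and Ugrinovskii is at least $\kappa^2$. It is attained by a static gain-scheduled protocol whose edge gains form a network flow. It cannot be lowered by gain-scheduled linear protocols of any finite order, nor by well-posed causal protocols whose sensitivity to measurement noise is bounded in advance. For uncoupled time-invariant agents, in contrast, dynamic protocols bring the factor arbitrarily close to one.

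## 1. Introduction

In a leader-follower problem, a group of agents has to track one of its members, although most agents can compare their state only with the states of a few neighbors. A standard design starts from a Riccati inequality for a single agent and adjusts it by a constant computed from the communication graph [1, 2, 3]. This constant measures how much performance is given up because the leader is not observed directly.

The constants in these designs are spectral. For uncoupled agents on an undirected graph, Jiao, Trentelman and Camlibel [3] multiply the control weight by $(\lambda_1+\lambda_N)^2/(4\lambda_1\lambda_N)$, where $\lambda_1,\lambda_N$ are the extreme eigenvalues of the pinned Laplacian. The work closest to ours is that of Cheng and Ugrinovskii [4], which extends [2]. They allow directed graphs, parameter varying dynamics, and uncertain physical coupling through which the followers act back on the leader. Their bound contains a constant $\hat\lambda/\sigma^2$ computed from a scaled Laplacian.

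A notable feature of [4] is that its two graphs enter separately. The interconnection graph determines the Riccati inequalities, and the communication graph determines the constant. It is therefore natural to ask for the best constant that a communication graph admits, uniformly over all physical interconnections.

The main contribution of this paper is an exact answer. The best constant is the largest ratio between the size of a group of followers and the number of its members that observe someone outside the group. More generally, we describe all ways of sharing the extra control effort among the followers. The lower bounds allow protocols with memory. This matters because memory removes the loss altogether for uncoupled time-invariant agents. The value of the constant is thus set by the communication graph, but it is the physical coupling that makes the loss unavoidable.

Several earlier ideas are related. Limitations of relative feedback on lattices are studied in [5]. Optimal gains that decrease along a chain of vehicles appear in [6]. One-sided bounds on $H_\infty$ performance in terms of edge boundaries are given in [7]. Worst-case cost ratios are used in [8] for designs with limited model information. Our use of the max-flow min-cut theorem [9] to turn vertex expansion into a quadratic inequality follows an idea of Alon [10]. Bounding control energy by evaluation at an unstable pole is classical; see, e.g., [11]. To our knowledge, the exact constant and the lower bound constructions are new.

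Section 2 formulates the problem. Section 3 gives the protocol and the matching lower bounds. Section 4 contains examples, and Section 5 concludes.

## 2. Problem Formulation and Preliminaries

### 2.1 Interconnection and communication graphs

Node $0$ is the leader, and $\mathcal V_0=\{1,\dots,N\}$, $N\ge2$, is the set of followers. Two directed graphs without self-loops are given on these nodes. In the interconnection graph, $N_i^\varphi$ is the set of nodes that physically influence node $i$. In the communication graph, $N_i^c$ is the set of nodes that follower $i$ observes. Both sets may contain the leader. The following assumption holds throughout.

**Assumption 1.** Every follower is reachable from the leader in the communication graph.

For a nonempty set $S\subseteq\mathcal V_0$, define its boundary and interior by
$$
\partial S=\{i\in S: N_i^c\not\subseteq S\},\qquad S^\circ=S\setminus\partial S .
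$$
By Assumption 1, $\partial S\neq\emptyset$. Let
$$
\kappa=\max_{\emptyset\ne S\subseteq\mathcal V_0}\frac{|S|}{|\partial S|}.
$$
Then $1\le\kappa\le N$, and adding a communication edge never increases $\kappa$.

### 2.2 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $\|\cdot\|_2$ for the norm of $L_2[0,\infty)$. A prime denotes transposition, and $\hat u$ is the Laplace transform of $u$. For $c\in(0,\infty)^N$, put $c(S)=\sum_{i\in S}c_i$ and $\bar c=\max_ic_i$.

### 2.3 Problem Formulation

As in [4], the agents are described by
$$
\dot x_i=A(\rho(t))x_i+B_1u_i+B_2\sum_{j\in N_i^\varphi}\Delta_{ij}(t)C_{ij}(x_j-x_i),\qquad i=0,\dots,N,
$$
with $x_i\in\mathbb R^n$ and $u_0=0$. The parameter $\rho(t)$ is locally absolutely continuous and lies in a compact interval $\Gamma$, on which $A$ is continuous. The class $\Xi$ consists of all measurable couplings with $\|\Delta_{ij}(t)\|\le1$. The errors $e_i=x_0-x_i$, with $e_0=0$, satisfy
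$$
\dot e_i=Ae_i-B_1u_i-B_2\sum_{j\in N_i^\varphi}\Delta_{ij}C_{ij}(e_i-e_j)-B_2\sum_{j\in N_0^\varphi}\Delta_{0j}C_{0j}e_j. \tag{1}
$$

Given $Q,R>0$ and $c\in(0,\infty)^N$, define
$$
\|u\|_c^2=\sum_{i=1}^N\frac1{c_i}\int_0^\infty u_i'Ru_i\,dt,\qquad
\mathcal J_c(u)=\sum_{i=1}^N\int_0^\infty e_i'Qe_i\,dt+\|u\|_c^2 .
$$
Thus $c_i$ is the allowance for extra control effort granted to follower $i$. The cost $\mathcal J$ of [4] corresponds to $c=(1,\dots,1)$.

**Definition 1.** A Lipschitz function $P(\rho)=P(\rho)'>0$ on $\Gamma$ is a *certificate* if there are positive multipliers $\nu_{ij},\mu_{ij}$, possibly depending on $\rho$, such that for all $i\in\mathcal V_0$ and almost all $t$,
$$
\dot P+A'P+PA-PB_1R^{-1}B_1'P+Q+\tau_iPB_2B_2'P+W_i\le0. \tag{2}
$$
Here $\dot P=\frac{d}{dt}P(\rho(t))$ and
$$
\tau_i=\sum_{j\in N_i^\varphi}\frac1{\nu_{ij}}+\sum_{j\in N_i^\varphi\setminus\{0\}}\frac1{\mu_{ij}}+\sum_{j\in N_0^\varphi}\frac1{\mu_{0j}},
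$$
$$
W_i=\sum_{j\in N_i^\varphi}\nu_{ij}C_{ij}'C_{ij}+\sum_{j\ge1:\,i\in N_j^\varphi}\mu_{ji}C_{ji}'C_{ji}+N\mu_{0i}C_{0i}'C_{0i},
$$
where the last term is omitted if $i\notin N_0^\varphi$.

These are the Riccati inequalities of [4], written for $P=Y_\rho^{-1}$, with the rate term included and the graph constant removed.

Put $V(t)=\sum_ie_i'P(\rho(t))e_i$, $z_i=R^{-1/2}B_1'Pe_i$ and $\tilde u_i=R^{1/2}u_i$. Differentiate $V$ along (1), and bound each coupling term by
$$
2|e_i'PB_2\Delta Ce_j|\le\theta^{-1}|B_2'Pe_i|^2+\theta|Ce_j|^2,
$$
where $\theta$ is the corresponding multiplier. Then (2) gives, for every input and every coupling in $\Xi$,
$$
\dot V\le\sum_{i=1}^N\big(-e_i'Qe_i+|z_i|^2-2z_i'\tilde u_i\big). \tag{3}
$$
If every follower observed the leader, the direct feedback $\tilde u_i=z_i$ would therefore guarantee $\mathcal J\le V(0)$. This is our benchmark.

Follower $i$ actually measures only $y_i=(x_j-x_i)_{j\in N_i^c}$. We allow gain-scheduled linear protocols of any finite order,
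$$
\dot\zeta_i=A_i^c(\rho)\zeta_i+B_i^c(\rho)y_i,\qquad u_i=C_i^c(\rho)\zeta_i+D_i^c(\rho)y_i. \tag{4}
$$
The initial state $\zeta_i(0)$ may be any function of $y_i(0)$ that vanishes at $y_i(0)=0$. The protocols of [4] are static members of this class.

**Problem 1.** Given the communication graph, find all vectors $c$ with the following property: for every system and every certificate, some protocol (4) ensures $\sup_\Xi\mathcal J_c\le V(0)$ for all initial states. Find also the least factor $\kappa'$ for which $\sup_\Xi\mathcal J\le\kappa'V(0)$ can always be ensured.

## 3. The Main Results

We show that the vectors sought in Problem 1 are exactly those satisfying the cut condition
$$
c(\partial S)\ge|S|\qquad\text{for every nonempty }S\subseteq\mathcal V_0. \tag{5}
$$

### 3.1 Design of a flow protocol

**Lemma 1.** Condition (5) holds if and only if there are numbers $f_{ij}\ge0$, vanishing unless $i\in\mathcal V_0$ and $j\in N_i^c$, such that
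$$
\sum_jf_{ij}-\sum_jf_{ji}=1,\qquad \sum_jf_{ij}\le c_i,\qquad i\in\mathcal V_0. \tag{6}
$$

*Proof:* Summing the equalities in (6) over $S$ gives $|S|\le\sum_{i\in S,\,j\notin S}f_{ij}\le c(\partial S)$.

Conversely, form a network with a source, a sink $0^-$, and two nodes $i^-,i^+$ for each follower. Add an arc of capacity $1$ from the source to $i^-$, an arc of capacity $c_i$ from $i^-$ to $i^+$, and arcs of infinite capacity from $i^+$ to $j^-$ for $j\in N_i^c$.

Given a finite cut, let $S$ consist of those $i$ for which $i^-$ is on the source side. For $i\in\partial S$, the node $i^+$ must be on the sink side. The capacity of the cut is therefore at least $N-|S|+c(\partial S)\ge N$. By the max-flow min-cut theorem [9], some flow saturates all source arcs. Its values on the arcs $(i^+,j^-)$ satisfy (6). $\square$

Given such a flow, define the static protocol
$$
u_i=R^{-1}B_1'P(\rho(t))\sum_{j\in N_i^c}f_{ij}(x_j-x_i). \tag{7}
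$$

**Theorem 1.** Let $P$ be a certificate, and let $c$ satisfy (5). Then the protocol (7) ensures
$$
\sup_\Xi\mathcal J_c(u)\le V(0).
$$
If the measurements $y_i$ are replaced by $y_i+w_i$ with $w\in L_2$, then
$$
\sup_\Xi\mathcal J_c(u)^{1/2}\le V(0)^{1/2}+\gamma_0\|w\|_2, \tag{8}
$$
where $\gamma_0$ depends only on $c,Q,R,B_1$ and $P$.

*Proof:* Under (7), $\tilde u_i=\sum_jf_{ij}(z_i-z_j)$, with $z_0=0$. The identity $2z_i'(z_i-z_j)=|z_i|^2-|z_j|^2+|z_i-z_j|^2$ and the equalities in (6) give
$$
2\sum_iz_i'\tilde u_i=\sum_i|z_i|^2+\sum_{i,j}f_{ij}|z_i-z_j|^2 .
$$
By the Cauchy–Schwarz inequality and the inequalities in (6),
$$
|\tilde u_i|^2\le c_i\sum_jf_{ij}|z_i-z_j|^2 .
$$
Hence (3) yields $\dot V\le-\sum_i(e_i'Qe_i+|\tilde u_i|^2/c_i)$. Integration proves the first claim.

For a fixed coupling, the closed loop is linear in $(e(0),w)$. It therefore suffices to prove (8) for $e(0)=0$. Let $\ell=\max_\Gamma\|R^{-1/2}B_1'P\|$. Write $\tilde u_i=\bar u_i+\tilde w_i$, where $\bar u_i=\sum_jf_{ij}(z_i-z_j)$ and $|\tilde w|\le\bar c\,\ell|w|$. The same calculation gives
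$$
\dot V\le-\sum_i\Big(e_i'Qe_i+\frac{|\bar u_i|^2}{c_i}\Big)+2|z||\tilde w|
\le-\sum_i\Big(\frac12e_i'Qe_i+\frac{|\bar u_i|^2}{c_i}\Big)+\frac{2\ell^2|\tilde w|^2}{\lambda_{\min}(Q)} .
$$
Since (6) implies $c_i\ge1$, we have $|\tilde u_i|^2/c_i\le2|\bar u_i|^2/c_i+2|\tilde w_i|^2$. Integration gives (8) with $\gamma_0=\bar c\,\ell\,(2+4\ell^2/\lambda_{\min}(Q))^{1/2}$. $\square$

The vector $c=(\kappa,\dots,\kappa)$ satisfies (5). The next corollary states the result for this vector in the normalization of [4].

**Corollary 1.** Let $\bar\kappa\ge\kappa$, $\bar Q=Q/\bar\kappa$ and $q\in[0,1)$. Suppose that (2) holds with $\bar Q$ in place of $Q$ and without the term $\dot P$. Suppose also that $\dot P\le q(PB_1R^{-1}B_1'P+\bar Q)$ almost everywhere. Then the protocol (7) for $c_i=\kappa$, multiplied by $1+q$, ensures
$$
\sup_\Xi\sum_{i=1}^N\int_0^\infty\Big(e_i'Qe_i+\frac{\bar\kappa}{\kappa}u_i'Ru_i\Big)dt\le\frac{\bar\kappa}{1-q}V(0). \tag{9}
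$$

*Proof:* The function $P$ is a certificate for the weights $(1-q)\bar Q$ and $R/(1+q)$. Apply Theorem 1 and use $1/(1+q)\ge1-q$. $\square$

The hypotheses of [4, Theorem 2] give the two matrix inequalities of Corollary 1 with $\bar\kappa=\hat\lambda/\sigma^2$. Here $\sigma=\frac12\lambda_{\min}(H+H')$, $\hat\lambda=\|H\|^2$ and $H=\Theta^{-1}\mathcal L$, where $\mathcal L$ is the pinned Laplacian and $\Theta=\operatorname{diag}(\mathcal L^{-1}\mathbf 1)$. The conclusion there is (9) without the factor $\bar\kappa/\kappa$.

**Proposition 1.** If $\sigma>0$, then $\hat\lambda/\sigma^2\ge\kappa^2$. The same is true for any other positive diagonal $\Theta$.

*Proof:* Let $\mathbf 1_S$ be the indicator of $S$. The entry $(H\mathbf 1_S)_i$ vanishes for $i\in S^\circ$, and is at most $H_{ii}\le\hat\lambda^{1/2}$ for $i\in\partial S$. Therefore $\sigma|S|\le\mathbf 1_S'H\mathbf 1_S\le|\partial S|\hat\lambda^{1/2}$. $\square$

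**Remark 1.** By Lemma 1, $\kappa$ and the gains are obtained from one linear program, which minimizes $\max_i\sum_jf_{ij}$. Unlike the protocol in [4], (7) may weight the neighbors of a node differently. On a directed tree the two forms coincide, and the gain of a follower is the number of nodes in its subtree.

### 3.2 Systems that attain the cut bound

In this subsection and the next, fix $c$ and $S$ with $c(\partial S)<|S|$. We construct couplings that make the group $S$ move as one unstable body. Its interior members then measure almost nothing, and its boundary has to stabilize it.

Choose a unit vector $v\in\mathbb R^N$ equal to a positive constant on $S$ and to a negative constant on $\mathcal V_0\setminus S$. On $S$ we have $v_i^2\le1/|S|$. If the negative constant is close to zero and $\alpha\in(0,\frac12)$ is close to $\frac12$, then
$$
b:=\Big(\frac1{2\alpha}\sum_{i\in\mathcal V_0\setminus S^\circ}c_iv_i^2\Big)^{1/2}<1. \tag{10}
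$$
Fix such $v$ and $\alpha$. For $\Lambda>0$, consider the system $\Sigma_\Lambda$ with constant parameter, $n=2$, and
$$
A=(\alpha-\Lambda a)I,\quad B_1=B_2=R=I,\quad Q=(\tfrac12-\alpha)I,\quad C_{ij}=\Lambda k_{ij}I .
$$

**Lemma 2.** The interconnection graph and the numbers $a,k_{ij}>0$ can be chosen, independently of $\Lambda$, so that:

1. $0\in N_i^\varphi$ for every follower $i$;
2. $P=I$ is a certificate, with strict inequality in (2);
3. when all $\Delta_{ij}=-I$, equation (1) becomes
$$
\dot e=Fe-u,\qquad F=(\alpha I-\Lambda M)\otimes I_2, \tag{11}
$$
where $M=M'\ge0$ does not depend on $\Lambda$ and $\ker M=\operatorname{span}v$.

*Proof:* In both cases below, $\tau_i=\Lambda a$ and $W_i=\Lambda aI$. The left side of (2) is then $(\alpha-\frac12)I<0$.

*Case 1. $S=\mathcal V_0$.* Couple each follower to the leader in both directions, and use no other edges. Take $k_{i0}=k_{0i}=1$, $a=N+1$ and $\nu_{i0}=\mu_{0i}=1/\Lambda$. Equation (1) gives $M=NI-\mathbf 1\mathbf 1'$.

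*Case 2. $S\ne\mathcal V_0$.* Write $i\sim j$ if exactly one of the followers $i,j$ lies in $S$, and put $p_i=|v_i|$. Let $N_0^\varphi=\emptyset$ and $N_i^\varphi=\{0\}\cup\{j:j\sim i\}$. For $i\sim j$, take
$$
k_{ij}=1,\qquad\nu_{ij}=\frac1\Lambda,\qquad\mu_{ij}=\frac{p_i}{\Lambda p_j}.
$$
Choose $a$ so large that $k_{i0}:=a-\sum_{j\sim i}(1+p_j/p_i)>0$ for all $i$, and set $\nu_{i0}=1/(\Lambda k_{i0})$. Equation (1) gives $(Mx)_i=\sum_{j\sim i}(p_jx_i/p_i+x_j)$. Thus $M$ is symmetric and
$$
x'Mx=\sum_{i\in S,\ j\in\mathcal V_0\setminus S}p_ip_j\Big(\frac{x_i}{p_i}+\frac{x_j}{p_j}\Big)^2 .
$$
This vanishes exactly on the multiples of $v$. $\square$

Put $Z=v\otimes I_2$, $\Pi=I-ZZ'$ and $\omega=\Lambda\lambda-\alpha$, where $\lambda$ is the least positive eigenvalue of $M$. We take $\Lambda$ large enough that $\omega>0$. Then
$$
FZ=\alpha Z,\qquad Z'F=\alpha Z',\qquad\|\exp(Ft)\Pi\|\le\exp(-\omega t). \tag{12}
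$$
Since $v$ is constant on $S$,
$$
y_i=0\quad\text{for all }i\in S^\circ\text{ whenever }\Pi e=0. \tag{13}
$$
Let $u_\circ=(u_i)_{i\in S^\circ}$.

**Lemma 3.** If $e,u\in L_2$ satisfy (11) with $e(0)=Z\xi$ and $|\xi|=1$, then
$$
1\le b\|u\|_c+|\hat u_\circ(\alpha)| .
$$

*Proof:* Take the Laplace transform of (11) at $s=\alpha$ and multiply by $Z'$. This gives $\xi=\sum_iv_i\hat u_i(\alpha)$. The terms with $i\in S^\circ$ contribute at most $|\hat u_\circ(\alpha)|$. For the others, use $|\hat u_i(\alpha)|\le\|u_i\|_2/\sqrt{2\alpha}$, the Cauchy–Schwarz inequality and (10). $\square$

### 3.3 Necessity of the cut condition

A dynamic protocol could try to amplify the small signals measured in $S^\circ$. The next proof shows that the uncertain coupling can imitate these signals with a much larger amplitude, which makes amplification too costly.

**Theorem 2.** Suppose $c$ violates (5). For all sufficiently large $\Lambda$, no protocol (4) for $\Sigma_\Lambda$ ensures
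$$
\mathcal J(u)<\infty\quad\text{and}\quad\|u\|_c^2\le V(0) \tag{14}
$$
for all initial states and all couplings in $\Xi$.

*Proof:* Suppose that such a protocol exists. Then $\|u\|_2\le\sqrt{\bar c}$ whenever $|e(0)|=1$.

Fix $t_0\in(0,1/25]$ with $\sqrt{\bar c\,t_0}\le1/5$, and put $t_1=\int_0^{t_0}\exp(-\alpha t)\,dt$. Fix $r\ge1$ so large that $\varepsilon:=10\sqrt{N\bar c/\alpha}/(rt_1)$ satisfies
$$
\varepsilon<1,\qquad b+\frac{\varepsilon}{1-\varepsilon}\sqrt{\frac{\bar c}{2\alpha}}<1. \tag{15}
$$
Below, $O(\cdot)$ refers to $\Lambda\to\infty$, with constants independent of the protocol and of $t$.

*Step 1. Probing the protocol through the coupling.* Let $G=[g^1\ \dots\ g^N]$ be an orthogonal matrix with $g^1=v$. Set $r_1=1$ and $r_m=r$ for $m\ge2$. Let $\xi_1,\xi_2$ be the standard basis of $\mathbb R^2$, and let $J$ be the rotation by $\pi/2$.

For each $m\in\{1,\dots,N\}$ and $l\in\{1,2\}$, run the system from $e(0)=Z\xi_l$. Let all $\Delta_{ij}=-I$, except that on $[0,t_0]$
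$$
\Delta_{i0}=-\Big(\sqrt{1-\delta_i^2}\,I+\delta_iJ\Big),\qquad\delta_i=\frac{r_mg_i^m}{\Lambda k_{i0}v_i}.
$$
For large $\Lambda$ these matrices are orthogonal, so the coupling belongs to $\Xi$. The errors satisfy $\dot e=Fe-u+d$, where $d=0$ after $t_0$, and on $[0,t_0]$
$$
d_i=\frac{r_mg_i^m}{v_i}Je_i-\beta_ie_i,\qquad
0\le\beta_i=\Lambda k_{i0}\Big(1-\sqrt{1-\delta_i^2}\Big)=O(\Lambda^{-1}).
$$

We have $e'd\le0$, $F\le\alpha I$ and $\int_0^{t_0}|u|\,dt\le1/5$. Hence $|e|\le\frac65\exp(\alpha t_0)<2$ on $[0,t_0]$, and $d=O(1)$. By (12) and the Cauchy–Schwarz inequality,
$$
\Pi e(t)=\int_0^t\exp(F(t-t'))\,\Pi\,\big(d(t')-u(t')\big)\,dt'=O(\Lambda^{-1/2}).
$$
With $\eta=Z'e$, it follows that on $[0,t_0]$
$$
d=r_m\,g^m\otimes J\eta+O(\Lambda^{-1/2}).
$$
Now $\dot\eta=\alpha\eta-Z'u+Z'd$ and $r_mv'g^m\in\{0,1\}$. For large $\Lambda$ and $t\le t_0$, this gives
$$
|\eta(t)-\xi_l|\le3t_0+\tfrac15+O(\Lambda^{-1/2})\le\tfrac12 .
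$$

Let $X_m$ be the $2\times2$ matrix whose $l$th column is $\int_0^{t_0}\exp(-\alpha t)\eta\,dt$ in run $(m,l)$. Then $\|X_m-t_1I\|\le t_1/\sqrt2$, so $\|X_m^{-1}\|\le4/t_1$. Let $D(s)$ be the entire $2N\times2N$ matrix function whose columns are the transforms $\hat d(s)$ of all the runs. We have
$$
D(\alpha)=(G\otimes I_2)\operatorname{diag}(r_mJX_m)+O(\Lambda^{-1/2}).
$$
The inverse of the leading term has norm at most $4/t_1$, and the first block row of $(G'\otimes I_2)\Pi$ is zero. For large $\Lambda$, therefore, $D(\alpha)$ is invertible and
$$
\|D(\alpha)^{-1}\Pi\|\le\frac5{rt_1}. \tag{16}
$$

*Step 2. A bound on the closed-loop transfer matrix.* Since the parameter is constant, the protocol has the form $\hat u=K\hat e+h$. Here $K(s)$ is proper and rational, and $h(s)$ is the rational free response, which is determined by $e(0)$. Define
$$
U=K(sI-F+K)^{-1},\qquad E=U\Pi .
$$

Compare each run of Step 1 with the run that has the same initial state and all $\Delta_{ij}\equiv-I$. The difference of the two controls has transform $U\hat d$ and $L_2$ norm at most $2\sqrt{\bar c}$. Collecting these transforms as columns gives $UD=Y$, where $Y$ is analytic in $\operatorname{Re}s>0$ and $\|Y(\alpha)\|\le2\sqrt{N\bar c/\alpha}$.

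This identity holds for large $\operatorname{Re}s$, and hence as an identity of meromorphic functions in $\operatorname{Re}s>0$. Thus $U=YD^{-1}$ has no pole at $\alpha$. By (16),
$$
\|E(\alpha)\|\le\varepsilon. \tag{17}
$$

*Step 3. The contribution of the interior.* Consider the run with $e(0)=Z\xi_1$ and all $\Delta_{ij}\equiv-I$. By (13), the block rows of $KZ$ and of $h$ indexed by $S^\circ$ vanish.

The definition of $U$ gives $(I-U)K=U(sI-F)$. Combining this with $(sI-F)\hat e=Z\xi_1-\hat u$ and $U=E+UZZ'$, we obtain
$$
\hat u=UZ\xi_1+(I-U)h=UZ(\xi_1-Z'h)+(I-E)h .
$$
Multiplying $(I-U)K=U(sI-F)$ on the right by $Z$ gives
$$
(I-E)KZ=UZ\,\Omega,\qquad\Omega=(s-\alpha)I+Z'KZ .
$$
Since $K$ is proper, $\Omega$ is invertible as a rational matrix. Therefore
$$
\hat u=(I-E)\psi,\qquad\psi=KZ\,\Omega^{-1}(\xi_1-Z'h)+h,
$$
and the blocks of $\psi$ indexed by $S^\circ$ vanish identically. By (17), $\psi=(I-E)^{-1}\hat u$ has no pole at $\alpha$, and
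$$
|\hat u_\circ(\alpha)|\le|E(\alpha)\psi(\alpha)|\le\frac\varepsilon{1-\varepsilon}|\hat u(\alpha)|\le\frac\varepsilon{1-\varepsilon}\sqrt{\frac{\bar c}{2\alpha}} .
$$
By (14), $e\in L_2$ and $\|u\|_c\le1$. Lemma 3 now contradicts (15). $\square$

**Corollary 2.** The vectors sought in Problem 1 are exactly those satisfying (5), and the least factor is $\kappa$.

*Proof:* Since $\mathcal J_c\le V(0)$ implies (14), the first claim follows from Theorems 1 and 2. For $c_i=\kappa$, Theorem 1 gives $\mathcal J\le\kappa\mathcal J_c\le\kappa V(0)$. If $0<\kappa'<\kappa$, then $\mathcal J\le\kappa'V(0)$ implies (14) for $c_i=\kappa'$, and this vector violates (5). $\square$

**Remark 2.** The bound in (14) involves only the control energy. Hence $\kappa$ is also the best constant in the normalization $\bar Q=Q/\kappa'$ of [4], with $q=0$.

We next allow arbitrary causal protocols $u_i=\mathcal K_i(y_i+w_i)$, which may be nonlinear, adaptive or time-varying. Such a protocol is called *well posed* if, for every initial state and locally square integrable $w$, the closed loop has a unique solution on $[0,\infty)$, with $u$ locally square integrable and depending causally on $w$. We require this also when the inputs of some of the $\mathcal K_i$ are set to zero.

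**Theorem 3.** Suppose $c$ violates (5), and let $\gamma<\infty$ be given. For all sufficiently large $\Lambda$, no well-posed causal protocol for $\Sigma_\Lambda$ ensures
$$
\mathcal J(u)<\infty\quad\text{and}\quad\|u\|_c\le V(0)^{1/2}+\gamma\|w\|_2 \tag{18}
$$
for all initial states and all $w\in L_2$, even for the single coupling $\Delta_{ij}\equiv-I$.

*Proof:* Take $\Lambda$ so large that $\varepsilon:=\gamma\sqrt{2N\bar c}/\omega<1-b$, and suppose that (18) holds. For $e(0)=0$ and $w=0$, it gives $u=0$ and hence $e=0$. Thus $\mathcal K_i(0)=0$ for all $i$.

Start from $e(0)=Z\xi_1$. Set the inputs of $\mathcal K_i$, $i\in S^\circ$, to zero, and give the other followers exact measurements. Then $u_\circ=0$. The resulting trajectory also solves the original loop, with noise $w_i=-y_i$ for $i\in S^\circ$ and $w_i=0$ otherwise. Since $v$ is constant on $S$,
$$
|w|^2\le\sum_{i,j\in S}|e_i-e_j|^2\le2N|\Pi e|^2 .
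$$

Let a superscript $T$ denote truncation to $[0,T]$. By (12) and Young's convolution inequality,
$$
\|w^T\|_2\le\frac{\sqrt{2N}}{\omega}\|u^T\|_2\le\frac{\sqrt{2N\bar c}}{\omega}\|u^T\|_c .
$$
Apply (18) to the noise $w^T$. By causality, $\|u^T\|_c\le1+\varepsilon\|u^T\|_c$ for every $T$. Hence $\|u\|_c\le1/(1-\varepsilon)$ and $w\in L_2$, so $e\in L_2$ by (18). Lemma 3 gives $1\le b/(1-\varepsilon)<1$, a contradiction. $\square$

**Remark 3.** In Theorem 3, the noise gain $\gamma$ is fixed before the coupling strength $\Lambda$. Flow protocols meet a requirement of this kind, because the gain $\gamma_0$ in (8) does not depend on $\Lambda$.

### 3.4 The role of the physical coupling

Without coupling, a follower can reconstruct the input of its neighbor by the standard disturbance observer technique. The loss then disappears.

**Proposition 2.** Suppose that there is no physical coupling, $A$ is constant, and $P$ is a constant certificate. For every $\varepsilon>0$, some protocol (4) ensures $\mathcal J\le(1+\varepsilon)V(0)$ for all initial states.

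*Proof:* Take a spanning tree rooted at the leader, with parent map $\pi$, and put $s_i=x_{\pi(i)}-x_i$. Let $L=R^{-1}B_1'P$ and $B^+=R^{-1/2}(B_1R^{-1/2})^\dagger$, where $\dagger$ denotes the pseudoinverse. By (2), $A-B_1L$ is Hurwitz. For $\theta>0$, define
$$
u_i=Ls_i+\phi_i,\qquad\phi_i=\frac{\zeta_i+B^+s_i}{\theta},\qquad\dot\zeta_i=(L-B^+A)s_i,\qquad\zeta_i(0)=-B^+s_i(0).
$$
All inputs lie in the range of $R^{-1}B_1'$, on which $B^+B_1$ is the identity. Consequently $\phi_i(0)=0$ and
$$
\theta\dot\phi_i=u_{\pi(i)}-\phi_i,\qquad\dot s_i=(A-B_1L)s_i+B_1(u_{\pi(i)}-\phi_i).
$$

The direct feedback $u_i^*=Le_i^*$ satisfies $u_i^*=Ls_i^*+u^*_{\pi(i)}$ and $\dot s_i^*=(A-B_1L)s_i^*$. The filters $1/(\theta s+1)$ are contractions on $L_2$ and converge strongly to the identity as $\theta\to0$. Induction along the tree, starting from $u_0=0$, shows that $(s_i,u_i)\to(s_i^*,u_i^*)$ in $L_2$.

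Thus $\mathcal J$ converges to the cost of direct feedback, which is at most $V(0)$. The costs are quadratic forms in $e(0)$, so the convergence is uniform on the set $V(0)=1$. $\square$

## 4. Examples

Consider first the mass-spring-damper network of [4]. Its communication graph is the chain $1\to2\to\dots\to20$, in which followers $1$, $8$, $12$ and $15$ observe the leader. The set $\{1,\dots,7\}$ has boundary $\{1\}$, so $\kappa\ge7$. Let these four followers use only their edge from the leader, and let the others use their predecessor. The subtree sizes
$$
(7,6,5,4,3,2,1),\quad(4,3,2,1),\quad(3,2,1),\quad(6,5,4,3,2,1)
$$
satisfy (6) with $c_i=7$. Hence $\kappa=7$.

For comparison, [4] reports $\min_\rho\lambda_{\min}(PB_1R^{-1}B_1'P+\bar Q)=0.0143$, with $\bar Q=(\sigma^2/\hat\lambda)Q$ and $\lambda_{\min}(Q)=10$. These figures imply $\hat\lambda/\sigma^2>690$. By Corollary 1, the same schedule $P(\rho)$ and the flow gains give the same bound as in [4], for a cost in which control energy is weighted more than 98 times as heavily.

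Next consider the directed chain $0\to1\to\dots\to N$. Here $\kappa=N$, and (7) has the form used in [4], with gains $N-i+1$. The scaling in [4] gives $(Hz)_i=(z_i-z_{i-1})/i$, so $\hat\lambda\ge1$. For $z_i=i(N-i)$,
$$
2z'Hz=\sum_i\frac{(z_i-z_{i-1})^2}{i}+\sum_i\frac{z_i^2}{i(i+1)}\le2N^3,\qquad|z|^2=\frac{N^5-N}{30}.
$$
Therefore $\sigma\le32/N^2$ and $\hat\lambda/\sigma^2\ge N^4/1024$.

For the undirected chain pinned at one end, $\kappa$ is again $N$, while the spectral factor of [3] is of order $N^2$.

## 5. Conclusions

For interconnected parameter varying agents certified by the Riccati inequalities (2), the worst-case cost of a communication graph is its vertex isoperimetric ratio $\kappa$. The cut condition (5) describes exactly how the extra effort can be shared, and static gains obtained from a network flow attain every admissible allocation.

The lower bounds are worst cases over agents and interconnection graphs, so a particular system may admit a smaller factor. They cover the linear protocols (4), and well-posed causal protocols with a prescribed noise gain. No lower bound is claimed for nonlinear or explicitly time-varying protocols with unrestricted sensitivity to noise.
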